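\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example}{Example}

\newcommand{\bs}{\backslash}
\newcommand{\LC}{\ensuremath{\mathsf{L}}}
\newcommand{\MLL}{\ensuremath{\mathsf{MLL}}}
\newcommand{\MALL}{\ensuremath{\mathsf{MALL}}}
\newcommand{\EXP}{\ensuremath{\mathrm{EXPTIME}}}
\newcommand{\sch}[2]{\langle #1,#2\rangle}
\newcommand{\rw}[2]{[#1{\mapsto}#2]}
\newcommand{\rt}{{\triangleright}}
\newcommand{\lt}{{\triangleleft}}
\newcommand{\with}{\mathbin{\&}}

\begin{document}

\title{The Size of Discursive Dilemmas in Substructural Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In logics without contraction, an agenda for judgment aggregation is a list or a multiset, so one formula may be put to the vote many times. We fix a finite stock of formulas, allow any number of separately voted copies, and ask how long an agenda must be before the majority rule can fail to preserve robust consistency. For the Lambek calculus, we give twenty formulas of length $O(d)$, on sixteen atoms, such that majority is safe on every agenda with at most $2^{2^d}$ items. On one longer agenda it fails, and so does every non-unanimous quota rule with at most $2^{2^d}$ agents. For a fixed number of atoms, this is optimal up to a constant factor in the top exponent. Deciding whether all agendas over a given stock are safe for majority is \EXP-complete, and so is the emptiness problem for Lambek grammars. The size of the smallest dilemma has no primitive recursive bound in multiplicative linear logic, and no computable bound once the additives are included.
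\end{abstract}

\maketitle

\section{Introduction}

Judgment aggregation (JA) studies how a group can take a consistent position on logically connected propositions. The discursive dilemma shows that voting on each proposition by majority need not deliver one, cf.\ \citet{LP02}. Whether it does depends on the size $k$ of the largest minimally inconsistent subset of the agenda. Majority is safe exactly when $k\le 2$, cf.\ \citet{NP07}, and a quota of $m$ out of $n$ agents is safe exactly when $m>n-n/k$, cf.\ \citet{DL07}.

\citet{Por17} extended this theory to substructural logics. He proved that majority is always safe in the additive fragments of linear and relevant logic. For the Lambek calculus and for linear logic with multiplicatives, he showed that dilemmas return and that the classical criteria carry over, provided that consistency is replaced by \emph{robust} consistency. His agendas are lists or multisets. Lists are meant to represent issues that arise in time, and multisets are meant to represent trades, for which the agenda is supplied with as many copies of goods and deals as are needed.

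This leaves open how demanding the criteria are. Suppose that a committee has a fixed stock of propositions, any of which may come before it repeatedly. In classical logic repetition is harmless, and $k$ is at most the number of propositions in the stock. Without contraction, a minimally inconsistent list may use a proposition many times. Still, a finite stock has only finitely many such lists, by the lemma of \citet{Hig52}. Porello's criterion thus yields a possibility result: for a large enough committee, a single quota short of unanimity is safe on all agendas over the stock. How close to unanimity must that quota be? And if majority is safe on all short agendas over the stock, is it safe on all of them?

We answer both questions for the Lambek calculus. There is a stock of twenty formulas of length at most $36d+28$ that has exactly one minimally inconsistent list with three or more items, and this list has more than $2^{2^d}$ items (Theorem~\ref{th:lower}). Majority is therefore safe on every agenda with at most $2^{2^d}$ items. Yet on a longer agenda, a committee of up to $2^{2^d}$ agents cannot allow even one dissenting vote. Conversely, formulas of length at most $\ell$ on $a$ atoms have no minimally inconsistent list longer than $2^{(12a)^\ell}$ (Theorem~\ref{th:upper}). Deciding whether a stock is safe for majority is \EXP-complete (Theorem~\ref{th:exp}). In linear logic the bounds are larger still: no primitive recursive bound exists in the multiplicative fragment, and no computable bound exists with additives (Theorem~\ref{th:linear}). All these bounds are in terms of the size of the stock, since the agendas that contain the dilemmas are themselves long.

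The Lambek calculus is the difficult case. Its derivations are planar, and its inconsistent lists form a context-free language, cf.\ \citet{Pen93}, so the usual encodings of machines in linear logic are not available. We store information in the order in which a formula consumes copies of one atom on its left and releases them on its right. This order is a monotone map on a finite chain, and concatenation of formulas composes the maps. Monotone maps suffice to simulate a bounded tape, while the grammatical structure of the list supplies a stack.

Section~\ref{sec:back} recalls the logics and Section~\ref{sec:model} sets up the model. Section~\ref{sec:lambek} treats the Lambek calculus and Section~\ref{sec:linear} treats linear logic. Section~\ref{sec:ext} extends the results to complete judgments and to categorial grammars. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:concl} lists open questions.

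\section{Background on the logics}\label{sec:back}

The formulas of the Lambek calculus \LC, cf.\ \citet{Lam58}, are built from atoms by $\odot$, $\bs$ and $/$. Let $\le$ be the least preorder on formulas for which $\odot$ is associative up to equivalence and
\[
A\odot B\le C \quad\text{iff}\quad B\le A\bs C \quad\text{iff}\quad A\le C/B .
\]
The product is then monotone in both arguments. For $k\ge1$, the sequent $A_1,\dots,A_k\vdash B$ is derivable iff $A_1\odot\dots\odot A_k\le B$. As in \citet{Por17}, $\bot$ has no rules of its own, so we count it as an atom. We write $\neg A$ for $A\bs\bot$, and a list $\Gamma$ is \emph{inconsistent} if $\Gamma\vdash\bot$ is derivable. The \emph{length} of a formula is its number of occurrences of atoms.

A sequent is \emph{valid} if the corresponding inequality holds in every residuated monoid under every interpretation of the atoms. Derivable sequents are valid. We need three kinds of residuated monoids:
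\begin{itemize}
\item the two-element Boolean algebra, with conjunction as the product;
\item the languages over an alphabet, with concatenation, unit $\{\varepsilon\}$, and $X\bs Y=\{w\mid Xw\subseteq Y\}$;
\item the binary relations on a set, with composition from left to right, the identity as unit, and $X\bs Y=\{(b,c)\mid \forall a\,(aXb\Rightarrow aYc)\}$.
\end{itemize}
Our upper bounds rest on the following result; see also \citet[Ch.~2]{MR12}.

\begin{theorem}[\citealp{Pen93,Pen95}]\label{th:pentus}
Let $\mathcal T$ be the set of formulas of length at most $\ell$ on a given finite set of atoms. Every sequent derivable in \LC\ whose formulas lie in $\mathcal T$ can be obtained, by cut alone, from derivable sequents $U\vdash X$ and $U,V\vdash X$ with $U,V,X\in\mathcal T$.
\end{theorem}

For multiplicative linear logic \MLL\ and multiplicative additive linear logic \MALL, we use the standard sequent calculi and phase semantics of \citet{Gir87}. In these logics a multiset $\Gamma$ is inconsistent if $\Gamma\vdash$ is derivable.

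\section{A model of judgment aggregation with repeated issues}\label{sec:model}

We describe the model for lists. For the commutative logics, read ``multiset'' for ``list''. Sublists need not be contiguous. The complement of $\neg A$ is $A$, and the complement of any other formula $A$ is $\neg A$.

\begin{definition}
A \emph{repertoire} $\Sigma$ is a finite non-empty set of formulas that is closed under complements and contains no theorem and no inconsistent formula. An \emph{agenda over} $\Sigma$ is a finite list of formulas of $\Sigma$, possibly with repetitions, that is closed under complements. Its \emph{items} are its occurrences of formulas.
\end{definition}

A \emph{judgment} is a set of items, read as a sublist of the agenda. It is \emph{robustly consistent} if none of its sublists, itself included, is inconsistent. A \emph{profile} assigns a robustly consistent judgment to each of $n$ agents. Judgments need not be complete; we return to this point in Section~\ref{sec:ext}.

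For $1\le m\le n$, the \emph{quota rule} $F_m$ accepts the items that at least $m$ agents accept. Copies of a formula are thus voted on separately. This is Porello's definition for lists, and we adopt it for multisets too. The \emph{majority rule} is the case of odd $n\ge3$ and $m=(n+1)/2$. A rule is \emph{safe} on an agenda if its outcome is robustly consistent for every profile.

\begin{definition}
A list is \emph{minimally inconsistent} if it is inconsistent and none of its proper sublists is. A \emph{dilemma} is a minimally inconsistent list with at least three items.
\end{definition}

\begin{example}
The list $[p,\,p,\,\neg(p\odot p)]$ is a dilemma in \LC, and it needs both copies of $p$. It is the majority outcome of the following profile.
\begin{center}
\begin{tabular}{cccc}
 & $p$ & $p$ & $\neg(p\odot p)$\\ \hline
$i_1$ & $1$ & $1$ & $0$\\
$i_2$ & $1$ & $0$ & $1$\\
$i_3$ & $0$ & $1$ & $1$\\ \hline
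maj. & $1$ & $1$ & $1$
\end{tabular}
\end{center}
\end{example}

The next lemma is the criterion of \citet{DL07}, as adapted by \citet{Por17}. We recall its short proof.

\begin{lemma}\label{lem:quota}
Let $k$ be the largest size of a minimally inconsistent sublist of an agenda, with $k=0$ if there is none. Then $F_m$ is safe on the agenda iff $k(n-m)<n$. In particular, majority is safe iff the agenda contains no dilemma.
\end{lemma}

\begin{proof}
Suppose that $k(n-m)<n$ and that the outcome contains a minimally inconsistent list $Y$. Each item of $Y$ is rejected by at most $n-m$ agents. Hence some agent accepts all of $Y$, against robust consistency.

Suppose that $k(n-m)\ge n$, and let $Y$ be minimally inconsistent of size $k$. Assign an item of $Y$ to each agent, so that no item is assigned to more than $n-m$ agents. Each agent accepts exactly the other items of $Y$. These judgments are robustly consistent, and the outcome is $Y$.

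For majority, $k(n-1)/2<n$ holds iff $k\le2$.
\end{proof}

We call a repertoire \emph{safe for majority} if majority is safe on every agenda over it. Any list over $\Sigma$ becomes an agenda when we append one copy of each formula of $\Sigma$. So $\Sigma$ is safe for majority iff there is no dilemma over $\Sigma$.

In classical, intuitionistic and relevant logic, contraction removes a repeated formula from an inconsistent multiset. In these logics a minimally inconsistent multiset therefore has at most $|\Sigma|$ items.

\subsection{Summary of results}

Table~\ref{tab} compares the logics. Its first row is due to \citet{Por17}, and the complexity in its second row is due to \citet{EGP12}. The last three rows are proved below.

\begin{table}[h]
\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Logic & Smallest dilemma, worst case & Safety for majority\\ \hline
Additive linear or relevant & there is none & always holds\\
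Classical & at most $|\Sigma|$ & $\Pi_2^p$-complete\\
Lambek calculus & $2^{2^{\Theta(\ell)}}$ & \EXP-complete\\
\MLL & no primitive recursive bound & not primitive recursive\\
\MALL & no computable bound & undecidable\\ \hline
\end{tabular}
\medskip
\caption{Dilemmas over a repertoire $\Sigma$. In the third row, $\ell$ bounds the length of the formulas, and the size estimate is for any fixed number $a\ge16$ of atoms.}\label{tab}
\end{table}

\section{Dilemmas in the Lambek calculus}\label{sec:lambek}

We first encode monotone maps by formulas, and then a tape by monotone maps. Combining the two, we obtain repertoires whose dilemmas are the runs of recursive programs.

\subsection{Schedules}

Fix an integer $M\ge1$ and an atom $p$. A \emph{schedule} is a non-decreasing map $f:\{0,\dots,M\}\to\{0,\dots,M\}$ with $f(0)=0$ and $f(M)=M$. Schedules are closed under composition, and we order them pointwise. We write $p^e$ for a product of $e$ copies of $p$, which is omitted when $e=0$. For a formula $C$, define
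\[
\sch fC_M=C,\qquad
\sch fC_x=p\bs\bigl(\sch fC_{x+1}\odot p^{\,f(x+1)-f(x)}\bigr)\quad(0\le x<M),
\]
and put $\sch fC=\sch fC_0$. The length of $\sch fC$ is the length of $C$ plus $2M$. Informally, once this formula has consumed $x$ copies of $p$ on its left, it has released $f(x)$ copies on its right.

\begin{example}
For $M=2$, the schedules with $f(1)=2$, $1$ and $0$ give, respectively,
\[
p\bs((p\bs C)\odot p^2),\qquad p\bs((p\bs(C\odot p))\odot p),\qquad p\bs(p\bs(C\odot p^2)).
\]
Each of these formulas entails the next.
\end{example}

\begin{lemma}\label{lem:sched}
Let $k\ge1$, let $f_1,\dots,f_k,g$ be schedules, and let $F=f_k\circ\dots\circ f_1$. Suppose that $p$ does not occur in $C_1,\dots,C_k,D$, and consider the sequent
\begin{equation}\label{eq:seq}
\sch{f_1}{C_1},\dots,\sch{f_k}{C_k}\vdash\sch gD .
\end{equation}
\begin{enumerate}
\item[(i)] If $C_1,\dots,C_k\vdash D$ is derivable and $F\ge g$, then \eqref{eq:seq} is derivable.
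\item[(ii)] If \eqref{eq:seq} is valid, then $F\ge g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We write products by juxtaposition. From $p\,(p\bs B)\le B$ we obtain, by induction on $y$,
\begin{equation}\label{eq:push}
p^{\,y-x}\sch fC_x\le\sch fC_y\,p^{\,f(y)-f(x)}\qquad(x\le y\le M).
\end{equation}
Given $x$, let $x_0=x$ and $x_j=f_j(x_{j-1})$, and put
\[
P_x=\sch{f_1}{C_1}_{x_0}\cdots\sch{f_k}{C_k}_{x_{k-1}}.
\]
Applying \eqref{eq:push} to the $k$ factors from left to right gives
\[
p\,P_x\le P_{x+1}\,p^{\,F(x+1)-F(x)}\qquad(x<M).
\]
We show by downward induction on $x$ that $P_x\,p^{\,F(x)-g(x)}\le\sch gD_x$. For $x=M$, this is the hypothesis $C_1\cdots C_k\le D$. For $x<M$, we have
\begin{align*}
p\,P_x\,p^{\,F(x)-g(x)}
&\le P_{x+1}\,p^{\,F(x+1)-g(x+1)}\,p^{\,g(x+1)-g(x)}\\
&\le\sch gD_{x+1}\,p^{\,g(x+1)-g(x)},
\end{align*}
and residuation completes the step. All the exponents are non-negative, because $F\ge g$ and the maps are non-decreasing. The case $x=0$ is \eqref{eq:seq}.

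(ii) We build a directed graph with two terminal vertices. For each $t\in\{0,\dots,M-1\}$, take a root $o_t$ and a path of length $t$ from it. At the end of this path, attach two paths of length $M-t$, one to each terminal. The pieces for different $t$ share only the terminals.

Interpret formulas as binary relations on the vertices. The atom $p$ denotes the set of pairs $(b,a)$ such that $a\to b$ is an edge. Every other atom denotes the identity, and hence so does every formula without $p$. We claim that, for every schedule $f$ and every $C$ without $p$,
\begin{equation}\label{eq:game}
(o_t,o_u)\text{ belongs to }\sch fC\quad\text{iff}\quad f(t)\le u .
\end{equation}

For $x<M$, a pair $(a,c)$ belongs to $\sch fC_x$ iff for every successor $a'$ of $a$ there is a vertex $c'$, reached from $c$ along $f(x+1)-f(x)$ edges, such that $(a',c')$ belongs to $\sch fC_{x+1}$. Thus $(o_t,o_u)$ belongs to $\sch fC$ iff Proponent has a winning strategy in the following game of $M$ rounds. Opponent has a pebble on $o_t$ and Proponent has one on $o_u$. In round $x$, Opponent advances his pebble to depth $x$, and then Proponent advances hers to depth $f(x)$. She wins if both pebbles end on the same terminal.

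Each player has just one choice to make. Opponent makes his in round $t+1$, and Proponent makes hers in the first round $x$ with $f(x)>u$. If $f(t)\le u$, she chooses after him and can copy his choice. If $f(t)>u$, she chooses first, and he takes the other terminal. This proves \eqref{eq:game}.

Now let $t_0=t$ and $t_j=f_j(t_{j-1})$. If $F(t)=M$, then $F(t)\ge g(t)$. Otherwise every $t_j$ is below $M$, since schedules fix $M$. By \eqref{eq:game}, the pair $(o_{t_{j-1}},o_{t_j})$ belongs to $\sch{f_j}{C_j}$ for each $j$. By validity, $(o_t,o_{F(t)})$ belongs to $\sch gD$. By \eqref{eq:game} again, $g(t)\le F(t)$.
\end{proof}

\subsection{Simulating a tape}

Fix a finite ordered alphabet $\Lambda$ and an \emph{initial tape}, with cells $1,\dots,N$ filled by symbols of $\Lambda$. The head starts on cell $1$. The \emph{instructions} are $\rt$ (move right), $\lt$ (move left) and $\rw\sigma\tau$ (replace the scanned symbol $\sigma$ by $\tau$). A word of instructions is \emph{executable} from a configuration if the head never leaves the tape and every $\rw\sigma\tau$ finds $\sigma$ under the head. It is \emph{balanced} if it contains as many $\rt$ as $\lt$.

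Order the set
\[
K=\{1-N,\dots,N-1\}\times\Lambda\times\{0,1,2\}
\]
lexicographically, and identify it with $\{1,\dots,M-1\}$, where $M=3|\Lambda|(2N-1)+1$. To each instruction we assign a map that fixes $0$ and $M$ and acts on $K$ as follows.
\begin{itemize}
\item $f_\rt$ sends $(j,\sigma,e)$ to $(j-1,\sigma,e)$, or to $0$ if $j=1-N$.
\item $f_\lt$ sends $(j,\sigma,e)$ to $(j+1,\sigma,e)$, or to $\max K$ if $j=N-1$.
\item $f_{\rw\sigma\tau}$ is the composite of two maps. The first sends $(0,\sigma,e)$ to $(0,\sigma,\max(e-1,0))$. The second sends $(0,\tau,1)$ to $(0,\tau,2)$. Each fixes all other points.
\end{itemize}
These maps are schedules. For a word $u$, let $f_u$ apply the maps of its instructions in order.

For each cell $i$ and symbol $\sigma$, the \emph{marker} $x_{i,\sigma}$ is $(i-1,\sigma,2)$ if cell $i$ initially holds $\sigma$, and $(i-1,\sigma,1)$ otherwise. Let $g(x)$ be the greatest $y\le x$ that is a marker, $0$ or $M$. Then $g$ is a schedule.

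\begin{lemma}\label{lem:tape}
Let $u$ be balanced. Then $f_u\ge g$ iff $u$ is executable from the initial configuration and restores the initial tape.
\end{lemma}

\begin{proof}
By monotonicity, $f_u\ge g$ iff $f_u(x)\ge x$ for every marker $x$. We follow the markers through the successive instructions of $u$. At each moment, let $h$ be $1$ plus the number of $\rt$ so far, minus the number of $\lt$ so far. At the end $h=1$.

By induction, after an executable prefix the marker $x_{i,\sigma}$ is at $(i-h,\sigma,2)$ if cell $i$ currently holds $\sigma$, and at $(i-h,\sigma,1)$ otherwise. Suppose that $u$ is executable. If it restores the tape, every marker returns to its starting point. If cell $i$ held $\sigma$ initially and does not at the end, then $x_{i,\sigma}$ ends below its starting point.

Suppose that $u$ is not executable. We show that some marker ends below its starting point. Call a marker of cell $i$ \emph{lost} when it is at $0$, or at a point of $K$ whose first coordinate is less than $i-h$. Every instruction keeps a lost marker lost, and a marker that is lost at the end is below its starting point. Consider the first instruction that cannot be executed.
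\begin{itemize}
\item If it is $\rt$, then $h=N$ before it. The markers of cell $1$ are sent to $0$, so they are lost.
\item If it is $\lt$, then $h=1$ before it and $h=0$ after it. The markers of cell $N$ keep the first coordinate $N-1$, so they are lost.
\item If it is $\rw\sigma\tau$, let $i$ be the scanned cell, which does not hold $\sigma$. The marker $x_{i,\sigma}$ moves from $(0,\sigma,1)$ to $(0,\sigma,0)$. From then on it is either lost or at $(i-h,\sigma,0)$, since no rewriting moves a point whose last coordinate is $0$. In both cases it ends below its starting point.\qedhere
\end{itemize}
\end{proof}

\subsection{From programs to repertoires}

A \emph{program} consists of an initial tape, a finite set of \emph{names} with a start name $S$, and finitely many \emph{rules}
\[
\rho:\quad X\to Y_1\cdots Y_r\,u .
\]
Here $r\ge0$, the $X$ and $Y_i$ are names, and $u$ is a possibly empty word of instructions.

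The \emph{traces} from a name are defined inductively. If $w_i$ is a trace from $Y_i$ for each $i$, then the sequence of rules $w_1\cdots w_r\rho$ is a trace from $X$. The \emph{word} of a trace is the concatenation of the words $u$ of its rules. The program is \emph{balanced} if every trace from $S$ has a balanced word. A \emph{run} is a trace from $S$ whose word is executable from the initial configuration and restores the initial tape.

We use the names as atoms, together with $p$, $\bot$, and a further atom $q_\rho$ for each rule. For $\rho$ as above, let $f_\rho=f_u$, and define
\begin{align*}
C_\rho&=(Y_1\odot\dots\odot Y_r)\bs X\qquad(\text{or } C_\rho=X\text{ if }r=0),\\
A_\rho&=q_\rho\odot\bigl(q_\rho\bs\sch{f_\rho}{C_\rho}\bigr),\\
G&=\sch gS .
\end{align*}
We call $G$ and the $A_\rho$ \emph{positive}. For a program $P$, let $\Sigma_P$ consist of the positive formulas and their negations. The \emph{list of a run} $\rho_1\cdots\rho_k$ is $[A_{\rho_1},\dots,A_{\rho_k},\neg G]$.

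\begin{proposition}\label{prop:sim}
Let $P$ be balanced. The list of every run is inconsistent. Every other inconsistent list over $\Sigma_P$ has a sublist $[B,\neg B]$ with $B$ positive.
\end{proposition}

\begin{proof}
By induction on traces, $C_{\rho_1},\dots,C_{\rho_k}\vdash X$ is derivable for every trace $\rho_1\cdots\rho_k$ from $X$. For a run, Lemma~\ref{lem:tape} gives $f_{\rho_k}\circ\dots\circ f_{\rho_1}\ge g$. By Lemma~\ref{lem:sched}(i), the sequent
\begin{equation}\label{eq:run}
\sch{f_{\rho_1}}{C_{\rho_1}},\dots,\sch{f_{\rho_k}}{C_{\rho_k}}\vdash G
\end{equation}
is derivable. Since $A_\rho\le\sch{f_\rho}{C_\rho}$, the list of the run is inconsistent.

Conversely, let $\Gamma$ be inconsistent and have no sublist $[B,\neg B]$. We use four interpretations in turn.

First, take languages over $\{c,\#\}$. Interpret $\bot$ as $c^*\#$ and every other atom as $c^*$. Each positive formula then denotes $c^*$, and each negation denotes $c^*\#$. Writing $c$ for each positive item of $\Gamma$ and $\#$ for each negation must give a word of $c^*\#$. Hence $\Gamma$ is $\Delta,\neg B$, where $B$ and all the items of $\Delta$ are positive. By assumption, $B$ does not occur in $\Delta$.

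Second, the sequent $\Delta\vdash B$ is valid. Indeed, $\bot$ does not occur in it, so in any residuated monoid we may give $\bot$ the value of $B$. The value of $\neg B$ is then at least the unit, and the claim follows from the validity of $\Delta,\neg B\vdash\bot$.

Third, suppose that $B=A_\rho$. In the Boolean algebra, make $q_\rho$ false and all other atoms true. Then all the items of $\Delta$ are true and $B$ is false, which is impossible. So $B=G$ and $\Delta=[A_{\rho_1},\dots,A_{\rho_k}]$. Interpreting each $q_\rho$ as the unit shows that \eqref{eq:run} is valid.

Fourth, take languages over the set of rules. Interpret $p$ as $\{\varepsilon\}$, and each name as the set of traces from it. Then $\sch fC$ denotes the same language as $C$, and $\rho$ belongs to the language of $C_\rho$. By \eqref{eq:run}, $\rho_1\cdots\rho_k$ is a trace from $S$. In particular, $k\ge1$ and the word of this trace is balanced.

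Lemma~\ref{lem:sched}(ii) now gives $f_{\rho_k}\circ\dots\circ f_{\rho_1}\ge g$, and by Lemma~\ref{lem:tape} the trace is a run.
\end{proof}

It follows that no formula of $\Sigma_P$ is inconsistent on its own. None is a theorem either, since its complement would then be inconsistent. So $\Sigma_P$ is a repertoire.

\begin{corollary}\label{cor:sim}
Let $P$ be balanced. Every dilemma over $\Sigma_P$ is the list of a run. If $P$ has a shortest run and it has at least two rules, then its list is a dilemma.
\end{corollary}

\begin{proof}
A dilemma has no inconsistent sublist with two items, which gives the first claim. The list of a run has no sublist $[B,\neg B]$. So an inconsistent proper sublist of it would be the list of a shorter run.
\end{proof}

\subsection{The size of the smallest dilemma}

\begin{theorem}\label{th:lower}
For every $d\ge1$ there is a repertoire $\Sigma_d$ in \LC\ with twenty formulas, each of length at most $36d+28$ and built by $\odot$ and $\bs$ from a common set of sixteen atoms, such that:
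\begin{enumerate}
\item[(i)] there is exactly one dilemma over $\Sigma_d$, and it has more than $2^{2^d}$ items;
\item[(ii)] majority is safe on every agenda over $\Sigma_d$ with at most $2^{2^d}$ items;
\item[(iii)] on some agenda over $\Sigma_d$, majority is unsafe for every odd $n\ge3$, and $F_m$ is unsafe whenever $1\le m<n\le2^{2^d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda=\{0,1,\$\}$ and $N=d+1$. Cells $1,\dots,d$ hold a number $v$ in binary, least significant bit first, and the last cell holds $\$$. Initially $v=2^d-1$. The program has the start name $T$ and nine rules:
\begin{align*}
T&\to Z, & T&\to D\,T\,T\,I,\\
Z&\to\rw{\$}{\$}, & Z&\to R\,Z\,\lt\,\rw00,\\
D&\to\rw10, & D&\to R\,D\,\lt\,\rw01,\\
I&\to\rw01, & I&\to R\,I\,\lt\,\rw10,\\
R&\to\rt .
\end{align*}
For each $j\ge0$, each of $Z$, $D$ and $I$ has one trace, whose word is, respectively,
\[
\rt^j\rw{\$}{\$}(\lt\rw00)^j,\qquad
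\rt^j\rw10(\lt\rw01)^j,\qquad
\rt^j\rw01(\lt\rw10)^j .
\]
They have no other traces. These words are balanced, and hence so is the program. Start with the head on cell $1$ and the value $v$ on the tape.
\begin{itemize}
\item $Z$ has an executable trace iff $v=0$. It is unique and leaves $v$ unchanged.
\item $D$ has an executable trace iff $v>0$. It is unique and replaces $v$ by $v-1$.
\item If $v<2^d-1$, then $I$ has a unique executable trace, which replaces $v$ by $v+1$.
\end{itemize}
By induction on $v$, the name $T$ has a unique executable trace, and this trace restores $v$. For $v=0$ it uses $T\to Z$. For $v>0$ it uses $T\to D\,T\,T\,I$, with both inner copies of $T$ starting from $v-1$. Its number of rules $t(v)$ satisfies $t(0)\ge2$ and $t(v)\ge2t(v-1)$. So the program has exactly one run, with at least $2^{2^d}$ rules.

Let $\Sigma_d$ be the repertoire of this program. Corollary~\ref{cor:sim} gives (i). Lemma~\ref{lem:quota} gives (ii), and it gives (iii) for any agenda that contains the dilemma. There are ten positive formulas. The atoms are $p$, $\bot$, five names and nine $q_\rho$. Finally, $M=18d+10$ and each $C_\rho$ has length at most $5$, so every formula has length at most $2M+8=36d+28$.
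\end{proof}

The next theorem shows that the double exponential cannot be exceeded.

\begin{theorem}\label{th:upper}
Let $\Sigma$ be a repertoire in \LC\ whose formulas have length at most $\ell$ and use at most $a$ atoms in all, including $\bot$. Every minimally inconsistent list over $\Sigma$ has at most $2^{(12a)^\ell}$ items. Hence $F_m$ is safe on all agendas over $\Sigma$ whenever $m/n>1-2^{-(12a)^\ell}$.
\end{theorem}

\begin{proof}
Let $\mathcal T$ be as in Theorem~\ref{th:pentus}. There are at most $4^{j-1}3^{j-1}a^j$ formulas of length $j$, so $|\mathcal T|\le(12a)^\ell$. By that theorem, a list over $\Sigma$ is inconsistent iff it is the list of leaves of a tree of the following kind. The nodes are labelled in $\mathcal T$, and the root is labelled $\bot$. Each inner node has one or two children, whose labels derive its own.

Take a smallest such tree for a minimally inconsistent list $Y$. Suppose that a label occurs twice on a branch. Replacing the upper subtree by the lower one gives a smaller tree for an inconsistent sublist of $Y$. This sublist must be $Y$ itself, which is a contradiction. So every branch has at most $|\mathcal T|$ nodes, and $Y$ has at most $2^{|\mathcal T|}$ items. The last claim follows from Lemma~\ref{lem:quota}.
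\end{proof}

\subsection{The complexity of safety}

\begin{theorem}\label{th:exp}
Deciding whether a repertoire in \LC\ is safe for majority is \EXP-complete. It remains hard for some fixed number of formulas and atoms, with $\odot$ and $\bs$ as the only connectives.
\end{theorem}

\begin{proof}
\emph{Membership.} A dilemma over $\Sigma$ exists iff some inconsistent list has no inconsistent sublist with at most two items. The trees in the proof of Theorem~\ref{th:upper} are the parse trees of a context-free grammar for the inconsistent lists. This grammar can be computed in exponential time, since $\mathcal T$ has exponential size and derivability in \LC\ is in NP. The lists without an inconsistent sublist of at most two items are recognised by a finite automaton of exponential size, which remembers the set of formulas read so far. Emptiness of the intersection is decidable in time polynomial in the sizes of the grammar and the automaton.

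\emph{Hardness.} By \citet{CKS81}, \EXP\ equals alternating polynomial space. Fix a one-tape alternating machine for an \EXP-complete language that never leaves cells $1,\dots,N$, where $N$ is polynomial in the length of the input. We treat accepting states as universal states without transitions. A configuration is accepting if it has a finite accepting computation tree.

The initial tape of our program holds the input, padded with blanks. There is a name $X_s$ for each state $s$. Let $t$ be a transition that, in state $s$, replaces $\sigma$ by $\tau$, makes the move $\delta\in\{\rt,\lt\}$ and enters $s'$. For each such $t$ we take two names and two rules,
\[
W_t\to\rw\sigma\tau\,\delta,\qquad E_t\to W_t\,X_{s'}\,\bar\delta\,\rw\tau\sigma,
\]
where $\bar\delta$ is the opposite move. For each existential state $s$ and each transition $t$ from $s$, we add $X_s\to E_t$. For each universal state $s$ and each symbol $\sigma$, we add
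\[
X_s\to E_{t_1}\cdots E_{t_r}\,\rw\sigma\sigma,
\]
where $t_1,\dots,t_r$ are all the transitions for $s$ and $\sigma$. Finally, we add $S\to X_{s_0}$, where $s_0$ is the initial state.

By induction on traces, every trace from $X_s$ or $E_t$ has a balanced word, which restores the tape and the head whenever it is executable. Now consider a reachable configuration with state $s$. If $X_s$ has a trace that is executable from it, then the configuration is accepting, again by induction on traces. The converse holds by induction on accepting computation trees. So the program is balanced, and it has a run iff the machine accepts. Every run has at least two rules.

By Corollary~\ref{cor:sim}, $\Sigma_P$ is safe for majority iff the machine does not accept. The rules do not depend on the input, and the formulas have length $O(N)$ and can be computed in polynomial time. Since \EXP\ is closed under complement, the claim follows.
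\end{proof}

\section{Dilemmas in linear logic}\label{sec:linear}

In linear logic, the bounds follow from known hardness results, once we check that the complements in a repertoire create no dilemmas of their own. In this section, call a formula \emph{positive} if it is built from atoms and $\mathbf 1$ by $\otimes$, $\multimap$, $\with$ and $\oplus$.

Given positive formulas $C_1,\dots,C_r,G$, a \emph{witness} is a multiset of indices $i_1,\dots,i_k$ such that $C_{i_1},\dots,C_{i_k}\vdash G$ is derivable. Take fresh atoms $q_i$ and put $A_i=q_i\otimes(q_i\multimap C_i)$. Let $\Sigma$ consist of $G$, the $A_i$ and their negations.

\begin{lemma}\label{lem:linear}
A multiset over $\Sigma$ that contains no pair $B,\neg B$ is inconsistent iff it is $A_{i_1},\dots,A_{i_k},\neg G$ for a witness $i_1,\dots,i_k$.
\end{lemma}

\begin{proof}
One direction follows from $A_i\vdash C_i$. For the other, let $\Gamma$ be inconsistent and contain no such pair. For an integer $c$, interpret formulas in $\mathbb Z$, with $\otimes$ as addition, $x\multimap y$ as $y-x$, $\neg x$ as $c-x$, $\with$ as minimum and $\oplus$ as maximum. Give $\mathbf 1$ and all atoms the value $0$. By induction on cut-free proofs, if $\Gamma'\vdash\Delta'$ is derivable in this language, then the values of $\Gamma'$ and of the negations of $\Delta'$ sum to at most $c$.

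Positive formulas have the value $0$. So if $\Gamma$ contains $j$ negations, then $jc\le c$. Taking $c=1$ and $c=-1$ gives $j=1$.

Suppose that the negation is $\neg A_i$. Then $A_i$ is absent from $\Gamma$, and the classical valuation that falsifies only $q_i$ satisfies $\Gamma$. This is impossible, so the negation is $\neg G$, and $G$ is absent. Substituting $\mathbf 1$ for every $q_i$ turns $A_i$ into a formula equivalent to $C_i$, and so yields a witness.
\end{proof}

\begin{theorem}\label{th:linear}
\leavevmode
\begin{enumerate}
\item[(i)] In \MLL, safety of a repertoire for majority has no primitive recursive decision procedure. No primitive recursive function of the size of an unsafe repertoire bounds the size of its smallest dilemma.
\item[(ii)] In \MALL, safety of a repertoire for majority is undecidable. No computable function of the size of an unsafe repertoire bounds the size of its smallest dilemma.
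\end{enumerate}
\end{theorem}

\begin{proof}
The existence of a witness reduces to the existence of a dilemma. Indeed, we can check by proof search whether there is a witness with at most one index. If there is none, Lemma~\ref{lem:linear} shows that $\Sigma$ is a repertoire, that a smallest witness gives a dilemma, and that every dilemma gives a witness. Moreover, a primitive recursive or computable bound on the smallest dilemma would give a decision procedure of the same kind, by exhaustive search. It remains to show that the existence of a witness is hard.

(i) Reachability in Petri nets is not primitive recursive, cf.\ \citet{CO21} and \citet{Ler21}. Take a net with an initial marking $\alpha$ and a target marking $\beta$. Add a place that holds one token in $\alpha$, in $\beta$, and in the input and the output of every transition, so that none of these is empty. Read places as atoms and markings as tensors of atoms. For a transition with input $\mu_i$ and output $\nu_i$, put $C_i=\mu_i\multimap\nu_i$, and put $G=\alpha\multimap\beta$. A firing sequence from $\alpha$ to $\beta$ gives a witness.

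For the converse, take the phase space whose monoid is the set of markings under addition. Its pole is the set of markings from which $\beta$ is reachable. Interpret each place $z$ as $\{z\}^{\perp\perp}$, so that a marking $\mu$ denotes $\{\mu\}^{\perp\perp}$. Firing transition $i$ shows that $\{\nu_i\}^\perp\subseteq\{\mu_i\}^\perp$. Hence the zero marking belongs to every $C_i$. If there is a witness, it also belongs to $G$, and so $\alpha\in\{\beta\}^{\perp\perp}$. The zero marking lies in $\{\beta\}^\perp$, so $\alpha$ is in the pole.

(ii) It is undecidable whether $!D_1,\dots,!D_r\vdash G$ is derivable in linear logic, where $G$ and the $D_i$ are built from atoms by $\otimes$, $\multimap$ and $\oplus$, cf.\ \citet{LMSS92} and \citet{Kan95}. Put $C_i=D_i\with\mathbf 1$. A witness gives a derivation of this sequent, by $!D_i\vdash C_i$, weakening and contraction.

Conversely, a cut-free derivation of the sequent does not use promotion. By induction on it, each occurrence of $!D_i$ can be replaced by finitely many copies of $C_i$. Dereliction uses one copy, weakening uses none, and contraction adds the numbers of copies. Where two premises share a context, we equalise their numbers of copies by means of $C_i\vdash\mathbf 1$. This yields a witness.
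\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Complete judgments}

A judgment is \emph{complete} if it contains a copy of each formula of the agenda or of its complement. \citet{Por17} requires this in linear logic, but not in the Lambek calculus. Our lower bounds hold under either convention.

Take a dilemma $Y$ over one of the repertoires constructed above, and append one copy of each formula of the repertoire to obtain an agenda. In the profile of Lemma~\ref{lem:quota}, each agent accepts a proper sublist $J$ of $Y$. Let her also accept $\neg A_i$ whenever $J$ contains no copy of $A_i$, and $G$ if $J$ does not contain $\neg G$. The new judgment is complete and contains no complementary pair. By Proposition~\ref{prop:sim} or Lemma~\ref{lem:linear}, an inconsistent sublist of it could contain only formulas $A_i$ and $\neg G$. It would thus lie in $J$, which is impossible. The outcome still contains $Y$, so it is not robustly consistent.

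\subsection{Lambek grammars}

A \emph{Lambek grammar} assigns finitely many formulas to each letter of an alphabet. It generates a word if some choice of formulas for its letters derives a designated atom.

\begin{corollary}\label{cor:gram}
For every $d\ge1$, there is a Lambek grammar with ten letters, each assigned one formula of length at most $36d+28$, that generates exactly one word, of length greater than $2^{2^d}$. The emptiness problem for Lambek grammars is \EXP-complete. Both lower bounds use only $\odot$ and $\bs$.
\end{corollary}

\begin{proof}
Given a balanced program, assign $A_\rho$ to the letter $\rho$ and $\neg G$ to a new letter $\#$, and designate $\bot$. By Proposition~\ref{prop:sim}, the generated words are the runs followed by $\#$. Now use the programs of Theorems~\ref{th:lower} and~\ref{th:exp}. Membership in \EXP\ follows from Theorem~\ref{th:pentus}, as in the proof of Theorem~\ref{th:exp}.
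\end{proof}

The lower bounds of Section~\ref{sec:lambek} and of Corollary~\ref{cor:gram} also hold for the Lambek calculus with empty antecedents. The derivations we gave remain correct there, and that calculus is also sound for residuated monoids.

The product cannot simply be dropped from Theorem~\ref{th:lower}. \citet{Kuz16} translates Lambek grammars with a single division into context-free grammars of polynomial size. The argument of Theorem~\ref{th:upper} then bounds the minimally inconsistent lists by $2^{s^{O(1)}}$, for a repertoire of size $s$ that uses only $\bs$.

\section{Related work}\label{sec:rel}

The model, the notion of robust consistency and the results for the additive fragments come from \citet{Por17}, which builds on \citet{Por13}. Porello's criteria apply to one agenda at a time, and he gives no bound on the parameter $k$ in terms of the underlying formulas. \citet{EGP12} determine the complexity of safety for classical agendas, and Porello suggests adapting their arguments to the substructural logics. Our complexity results concern a repertoire with unlimited copies, and should not be read as results about a single agenda given explicitly.

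The closest technical work is on the Lambek calculus itself. Theorem~\ref{th:upper} and the membership half of Theorem~\ref{th:exp} are direct applications of \citet{Pen93}, with a standard pumping argument. \citet{Pen06} proved derivability NP-complete by means of deeply nested formulas in which the bracketing of a division and a product carries information. The formulas $\sch fC$ follow that idea. Derivability remains NP-complete with one division and the product, by a result of Savateev; see the survey by \citet{Pen10}. These results concern the derivability of a given sequent. The new ingredients here are the description of concatenation as composition of schedules (Lemma~\ref{lem:sched}) and its use to run a tape along a list of unbounded length. We know of no earlier doubly exponential lower bound for the shortest word of a Lambek grammar, and of no earlier proof that emptiness is \EXP-hard.

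Several other ingredients are standard. The formulas $C_\rho$ are the usual categorial rendering of context-free rules, cf.\ \citet{BGS60}. Relational models of the Lambek calculus are studied by \citet{AM94}. That a stack together with a polynomially bounded tape gives exponential time is due to \citet{Coo71}. Keeping one marker for each cell and symbol is the familiar encoding of a tape in a Petri net. The encodings in Section~\ref{sec:linear} are those of \citet{LMSS92} and \citet{Kan95}. The replacement of $!D$ by copies of $D\with\mathbf 1$ goes back to \citet{Gir87}, and the use of phase semantics to verify such encodings to \citet{Laf96}.

\section{Conclusions and future work}\label{sec:concl}

Without contraction, the safety criteria of judgment aggregation keep their classical form, but the parameter on which they depend can be far larger than the stock of propositions. In the Lambek calculus, with a fixed number of at least sixteen atoms, both the smallest dilemma and the smallest committee that can safely allow one dissenting vote are doubly exponential in the length of the formulas, in the worst case. In linear logic with additives, they have no computable bound.

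Two cases are not settled here. Our construction uses the product, and we do not know whether the two divisions alone yield doubly exponential dilemmas. For \MLL\ we have proved only a lower bound on the smallest dilemma, and we have not determined its exact rate of growth.

\end{document}
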